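\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\OCA}{\mathsf{OCA}}
\newcommand{\SMALL}{\mathsf{SMALL}}
\newcommand{\DSPACE}{\mathsf{DSPACE}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\stp}{\mathsf{step}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\univ}{\mathsf{univ}}
\newcommand{\bits}{\{0,1\}}

\begin{document}
\title{Finite-State Transducers for Nonlinear Real Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Regular model checking treats a dynamical system exactly when a transducer
computes its transition map on the strings that encode states. In radix and
M\"obius numeration systems, the smooth maps computed by finite transducers are
locally affine or M\"obius. We show that finite memory alone imposes no such
restriction. For every $d$ there is a continuous encoding of $[-1,1]^d$ by
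\emph{all} infinite binary strings, computably equivalent to signed binary, in
which every Lipschitz self-map computable in space $o(\sqrt n)$ is computed
exactly by a deterministic one-way finite transducer. This includes every
polynomial self-map with rational coefficients. We also obtain a
characterization: a Lipschitz self-map is finite-state in some continuous
encoding by all strings, together with the clipped rational affine maps, if and
only if it is computable by a one-way cellular automaton. With streaming string
transducers in place of finite transducers, the map must still be computable in
linear space. Our encoding is redundant, it represents all $d$ coordinates in one
string, and its zero test is not regular.
\end{abstract}

\section{Introduction}

Regular model checking~\cite{BJNT00,BLW04} represents the states of a system by
strings, sets of states by automata, and transitions by transducers. The
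classical transducer is the generalized sequential machine (GSM), which reads one
letter at a time and writes a finite string on each transition. Infinite strings
can encode real numbers, so the method applies to dynamical systems whose
transition maps are computed by such machines. This raises a basic question:
which real functions are finite-state?

\smallskip\noindent\textbf{The Linear Barrier.}
For nonlinear smooth functions, the known answers are negative. Following work of
Muller~\cite{Muller94}, Kone\v{c}n\'y~\cite{Kon02} proved that when digits denote
affine contractions, a finite-state function is affine on every connected open
set where it is continuously differentiable. In search of more expressive
systems he then considered M\"obius digits, and found only M\"obius
maps~\cite{Kon04}. Chaudhuri, Sankaranarayanan, and Vardi~\cite{CSV13} studied
functions whose graphs are accepted by B\"uchi automata in an integer base, and
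Block Gorman et al.~\cite{BG20} showed that the differentiable ones are affine.
Abu Zaid, Gr\"adel, and Kaiser~\cite{AGK12} showed that the real field has no
$\omega$-automatic presentation.

Dave, Dohmen, Krishna, and Trivedi~\cite{DDKT} proposed stronger machines. They
extended regular model checking to MSO-definable relations, presented as
nondeterministic streaming string transducers ($\omega$-NSSTs). They exhibited
one that squares the numbers with binary expansion $1^n0^\omega$, which no GSM
does, and suggested such transducers as models of real functions and dynamical
systems.

\smallskip\noindent\textbf{Changing the Numeration System.}
We take up this question with the encoding left free. We ask two things of an
encoding: every infinite string names a point, and the point depends continuously
on the string. These conditions exclude two trivial solutions. If the names could
form an arbitrary closed set, a name could list the digits of all future states,
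and a GSM would only have to select a subsequence. If they could form a
non-compact set, a name could be an unevaluated expression of any size. Under our
conditions the set of names is regular, and a prefix of known length determines
the point to any given precision. Yet the linear barrier disappears, even for
GSMs.

\begin{example}
There is a computable surjection $\pi:\bits^\omega\to[-1,1]$, and there are
deterministic GSMs $T_1,T_2,T_3$, such that for every string $w$,
\[
\pi(T_1w)=\pi(w)^2,\qquad \pi(T_2w)=1-\tfrac{19}{10}\pi(w)^2,\qquad
\pi(T_3w)=\sin(\pi(w)).
\]
The same $\pi$ works for every polynomial with rational coefficients that maps
$[-1,1]$ into itself. This is a special case of Theorem~\ref{thm:main}.
\end{example}

In dynamical terms, these maps are topological factors of GSMs acting on the full
Cantor space. The closest positive results that we know are the simulation
theorems of Hochman~\cite{Hoch09} and of Barbieri, Carrasco-Vargas, and
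Rojas~\cite{BCR24}. They obtain effective systems from subshifts of finite type
over groups such as $\mathbb Z^3$, where computations have extra dimensions to
run in and local constraints forbid faulty ones. Here there is one string, one
pass per time step, and no forbidden string.

Several ingredients are classical. We use on-line signed-digit
arithmetic~\cite{TE77}, blocks of doubling size as in~\cite{FS74,BS80}, and the
evaluation of circuits by games~\cite{CKS81}. The power of one-way information
flow over exponentially long computations was established in~\cite{CIV88}.
Correct behaviour from arbitrary initial contents is the theme of
self-stabilization~\cite{Dij74}, although our machines get no time to recover:
they must be exact from the first step.

\smallskip\noindent\textbf{Contributions and Outline.}
Section~\ref{sec:def} gives the definitions. Section~\ref{sec:sim} proves that
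any finite family of bounded-delay string maps, with digits computed by one-way
cellular automata, is a factor of a family of GSMs. Section~\ref{sec:real}
derives one numeration system for $[-1,1]^d$ in which GSMs realize all Lipschitz
self-maps computable in space $o(\sqrt n)$. It also determines exactly which
Lipschitz self-maps can be made finite-state alongside the clipped rational
affine maps, and shows that $\omega$-NSSTs add no further such map unless one-way
cellular automata are weaker than linear space. Section~\ref{sec:rmc} draws
consequences for regular model checking. The appendix proves that the zero test
cannot be regular in a system with the universality of ours.

\section{Numeration Systems and Their Machines}\label{sec:def}

\subsection{Realizing Real Functions}

Our GSMs are deterministic and complete, have no acceptance condition, and must
write an infinite string on every infinite input. They compute continuous maps
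and are closed under composition. A GSM can look a bounded number of letters
ahead by delaying its output.

An $\omega$-NSST~\cite{DDKT} is a nondeterministic B\"uchi automaton with a finite
set $X$ of string variables. Each transition replaces the variables by
concatenations of variables and letters. Updates are \emph{copyless}: each
variable occurs at most once among the right-hand sides. One variable is
append-only, and its limit along an accepting run, an infinite string, is the
output.

Fix $d\ge1$, and let $K=[-1,1]^d$ with the maximum norm.

\begin{definition}
A \emph{numeration system} is a continuous surjection $\pi:A^\omega\to K$, where
$A$ is a finite alphabet. A transducer \emph{realizes} $f:K\to K$ in $\pi$ if it
has an output on every $w\in A^\omega$, and every such output $w'$ satisfies
$\pi(w')=f(\pi(w))$.
\end{definition}

The signed binary system has alphabet $B=\{-1,0,1\}^d$ and gives a finite or
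infinite string $x$ the value $[x]=\sum_{i\ge1}x_i2^{-i}$. We call $\pi$
\emph{effective} if there are computable value-preserving translations from $\pi$
to signed binary and back. Let $\clip$ truncate each coordinate to $[-1,1]$. A
\emph{clipped affine map} is a map $y\mapsto\clip(My+c)$ with $M$ and $c$ rational.

\subsection{One-Way Cellular Automata}

A one-way cellular automaton has a finite state set $Q$ and one cell for each
input letter. That letter is the initial state of the cell. At each step, every
cell computes its next state from its own state and that of its left neighbour.
The first cell sees a fixed boundary symbol. The input is accepted if the last
cell ever enters an accepting state; there is no time bound. We write $\OCA$ for
the class of accepted languages. The following facts are due to Chang, Ibarra,
and Vergis~\cite{CIV88} and Ibarra and Jiang~\cite{IJ87}.

\begin{proposition}\label{prop:oca}
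$\OCA$ contains alternating linear time and $\mathsf{NSPACE}(\sqrt n)$, and is
contained in $\DSPACE(n)$. It is closed under Boolean operations, inverse
homomorphisms, and non-erasing homomorphisms.
\end{proposition}

Whether $\OCA=\DSPACE(n)$ is a long-standing open problem~\cite{CIV88}.

The class is also closed under linear-time many-one reductions $\varphi$. Indeed,
for a suitable constant $c$, consider the strings $(a_1,u_1)\cdots(a_n,u_n)$ with
$|u_i|\le c$ and $u_1\cdots u_n=\varphi(a_1\cdots a_n)$. They form a linear-time
language $P$, and $\varphi^{-1}(L)=h_1(P\cap h_2^{-1}(L))$ for the two projections
$h_1,h_2$. Here and below we disregard the empty input.

\subsection{Complexity of Real Functions}

\begin{definition}
A map $f:K\to K$ is \emph{computable in} a language class $\mathcal C$ if for each
coordinate $j$ there is $L_j\in\mathcal C$ such that, for all $n\ge1$, $x\in B^n$,
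and $r\in\{-1,0,1\}^n$,
\begin{align*}
f_j([x])\ge[r]+2^{-n}&\ \Longrightarrow\ x\#r\in L_j,\\
f_j([x])\le[r]-2^{-n}&\ \Longrightarrow\ x\#r\notin L_j.
\end{align*}
\end{definition}

Let $\SMALL$ be the class of languages decidable in deterministic space
$o(\sqrt n)$. Clipped polynomial maps with rational coefficients are computable
in logarithmic space. Clipped versions of $\exp$, $\sin$, and $\cos$ are computable
in polylogarithmic space from their Taylor series. All these maps are Lipschitz
and computable in $\SMALL$.

\begin{definition}
A map $g:B^\omega\to B^\omega$ has \emph{rule} $\gamma:(B\cup\{\#\})^*\to B$ with
\emph{delay} $\delta$ if, whenever $y=g(x)$ and $k\ge1$,
\[
y_k=\gamma(x_1\cdots x_{k+\delta}\,\#\,y_1\cdots y_{k-1}).
\]
The rule is in $\mathcal C$ if every language $\gamma^{-1}(b)$ is. We call $g$
\emph{online} if it has a rule in $\OCA$ with some delay.
\end{definition}

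The identity $\id$, the shift $\sh$ that deletes the first letter, and the maps
$x\mapsto bx$ are online.

\section{Simulation of Online Maps by GSMs}\label{sec:sim}

\begin{theorem}\label{thm:sim}
Let $G$ be a finite set of online maps. There are a computable map
$\rho:\bits^\omega\to B^\omega$ with a computable right inverse, and GSMs $T_g$,
such that $\rho\circ T_g=g\circ\rho$ for all $g\in G$.
\end{theorem}

The proof has four stages. Lemma~\ref{lem:store} gives a data structure that
postpones operations, performs them in batches, and is correct whatever its
initial contents. Lemma~\ref{lem:game} describes a batch by a game of linear
length. Lemma~\ref{lem:job} solves that game in linearly many passes of a fixed
GSM. Lemma~\ref{lem:sched} shows that a constant number of passes per operation
keeps all batches on schedule, starting from any string.

We may assume that $G$ contains $\id$ and $\sh$, and that all rules have the same
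delay $\delta\ge1$. Write $\preceq$ for the prefix order. Let $D\in B^*$ and let
$U=g_1\cdots g_m$ be a list of maps from $G$ with $|D|\ge\delta m$. The strings
$g_m(\cdots g_1(Dx)\cdots)$, for $x\in B^\omega$, share a prefix of length
$|D|-\delta m$, which we denote by $D\cdot U$. This product is monotone in $D$ for
$\preceq$, and $(D\cdot U)\cdot V=D\cdot UV$.

\subsection{Stores}

A \emph{register} of level $i$ is a pair $(D,U)\in B^*\times G^*$ with
$|D|=\delta2^{i+1}$ and $|U|\in\{0,2^{i-1},2^i\}$. According to $|U|$ it is
\emph{empty}, \emph{half}, or \emph{full}; level $0$ is never half. A \emph{store}
has one register of each level $i\ge0$, and none of them is full.

A \emph{merge} of level $i$ acts on a full register $(D,U)$ of level $i$ and a
non-full register $(D',U')$ of level $i+1$, in two steps.
\begin{description}
\item[(R)] If $D\not\preceq D'\cdot U'$, replace $(D',U')$ by
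$(D0^{|D|},\id^{|U'|})$.
\item[(M)] Replace $U'$ by $U'U$ and $U$ by $\varepsilon$. Then replace $D$ by the
first $|D|$ letters of $D'\cdot U'$.
\end{description}
Both products have length at least $\delta2^{i+2}-\delta2^{i+1}=|D|$. So (M) is
well defined, and $D\preceq D'\cdot U'$ holds just after (R).

The operation $\stp_g$ sets the list of register $0$ to $g$. It then performs the
merges of levels $i=0,1,\ldots$ for as long as register $i$ is full, like the
carry in a binary counter. The carry may go on forever, but each register changes
finitely often, so the result is a store.

The \emph{repair} of a store applies (R) alone to the pairs of levels
$(0,1),(1,2),\ldots$ in this order. The repaired registers $(D_i,U_i)$ satisfy
$D_i\preceq D_{i+1}\cdot U_{i+1}$. Hence the strings
\[
D_i\cdot U_iU_{i-1}\cdots U_1\qquad(i\ge0)
\]
form a chain of prefixes, of lengths at least $\delta2^{i+1}-\delta(2^i-1)$. Their
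limit in $B^\omega$ is the \emph{value} $\val(R)$ of the store $R$. It begins with
the digits of register $0$.

\begin{lemma}\label{lem:store}
$\val(\stp_g(R))=g(\val(R))$ for every store $R$ and every $g\in G$.
\end{lemma}
\begin{proof}
Let $(D_i,U_i)$ be the repaired registers of $R$, let $x=\val(R)$, and put
$V_i=U_i\cdots U_1g$. The strings $D_i\cdot V_i$ are prefixes of $g(x)$ and
converge to it. Let $k\ge1$ be the least positive level at which $R$ is empty,
or $k=\infty$ if there is none. The step performs the merges of levels $i<k$.

By induction, the merge of level $i$ finds $(D_i,V_i)$ in register $i$. Its step
(R) therefore acts exactly as the repair does, and produces $(D_{i+1},U_{i+1})$.
Its step (M) leaves $(D_{i+1},V_{i+1})$ in register $i+1$, and leaves
$(E_i,\varepsilon)$ in register $i$, where $E_i\preceq D_{i+1}\cdot V_{i+1}$. All
$E_i$ are prefixes of $g(x)$, which settles the case $k=\infty$.

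If $k$ is finite, then $E_0\preceq\cdots\preceq E_{k-1}\preceq D_k\cdot V_k$. So
the repair of the new store changes no level up to $k$. The higher levels are
those of $R$, and register $k$ has digits $D_k$, so they are again repaired to
$(D_i,U_i)$. The new value is $\lim_i D_i\cdot V_i=g(x)$. \qed
\end{proof}

We encode a register of level $i$ by $n_i=2^in_0$ bits, where $n_0$ is a large
even constant. The code has fixed-width slots for the digits and for $2^i$ maps,
then padding, and then a final \emph{flag} bit. Every bit pattern in a slot
denotes some digit or map. The flag is $1$ for a half register and $0$ otherwise.
When a code is read as a non-full register, the flag selects between no maps and
the first $2^{i-1}$ maps; at level $0$ it is ignored. When a code is read as a
full register, all $2^i$ maps are used. Thus every bit string can be decoded. With
canonical encoding of the results, a merge of level $i$ becomes a total map
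\[
\Phi:\bits^N\to\bits^N,\qquad N=n_i+n_{i+1}=3n_i .
\]
The carry continues exactly when the last bit of the argument is $1$.

\subsection{A Merge as a Game}

A merge applies linearly many maps to linearly many digits. A game that announced
all the arguments of each disputed digit would have quadratic length. We shorten
it by announcing the latest arguments first.

\begin{lemma}\label{lem:game}
There are a constant $c$ and a language $W\in\OCA$ such that, for $N=3n_i$,
$q=cN$, and all $v,z\in\bits^N$,
\[
z=\Phi(v)\iff\exists a_q\,\forall a_{q-1}\cdots\exists a_2\,\forall a_1\in\bits:\
v\,a_1\cdots a_q\,z\in W .
\]
\end{lemma}
\begin{proof}
First consider a product $D\cdot g_1\cdots g_m$ with $|D|,m=O(N)$. Let $e(t,k)$ be
the $k$th letter of $D\cdot g_1\cdots g_t$, and give it the \emph{rank}
$k+(\delta+1)t$. Prover claims a value for $e(t,k)$, and Refuter disputes it. If
$t=0$, a referee compares the claim with $D$. Otherwise, in rounds
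$j=1,\ldots,k+\delta$, Prover announces values for
\[
e(t-1,\,k+\delta+1-j)\qquad\text{and, if $j<k$,}\qquad e(t,\,k-j).
\]
After each round Refuter either passes or challenges a value announced in that
round. A challenged value becomes the new claim, and the procedure restarts with
$j=1$. If Refuter passes in all $k+\delta$ rounds, then all arguments of the rule
of $g_t$ have been announced. Prover wins if the rule maps them to the claimed
value.

Prover defends a true claim by telling the truth. Refuter defeats a false claim
by always challenging the first false announcement. Both letters in round $j$
have rank exactly $j$ less than the current claim, and $k+\delta$ is below the
rank of that claim when $t\ge1$. So the total number of rounds, over all restarts,
is at most the initial rank, which is $O(N)$. Each round takes $O(1)$ bits.

To establish $z=\Phi(v)$, Prover first announces the two products used in (R) and
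(M). The operands of the second are determined by $v$ and the first announcement.
She loses if the merge, carried out with these announcements, does not give $z$.
Otherwise Refuter selects one announced letter, in unary, and disputes it as
above. If $z\ne\Phi(v)$, he wins by selecting an error in the first incorrect
product. If $z=\Phi(v)$, Prover wins by telling the truth.

Give each move a fixed slot, interpret every bit pattern as a legal move, and add
dummy bits. This gives $cN$ strictly alternating bits. A multitape machine follows
a play in linear time, keeping $t,k,j$ in unary. It ends with a verdict or with
one question of the form $\gamma(s)=b$, where $\gamma$ is the rule of a map in
$G$. The winning plays, written in the stated order, form a language in $\OCA$ by
closure under Boolean operations and linear-time reductions. \qed
\end{proof}

\subsection{Solving the Game by Passes}

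A \emph{pass} is one application of a GSM to the whole string. To read a letter
\emph{as a bit} is to read $1$ as $1$ and every other letter as $0$.

\begin{lemma}\label{lem:job}
There are an alphabet $A\supseteq\bits$, a GSM $S$ over $A$, a constant $\kappa$,
and strings $s_0,s_1,\ldots\in A^*$ with the following properties. The initial
state of $S$, called \emph{idle}, copies bits and stays idle. An occurrence of
$s_i$ evolves for $\kappa n_i$ passes as a \emph{job} of level $i$, provided that
$S$ is idle whenever it reaches the job:
\begin{enumerate}
\item In each of its first $3n_i$ passes, the job absorbs the letter to its right
as a bit. It does not otherwise depend on its context.
\item In every pass, $S$ is idle after reading the job and the letter absorbed,
if any.
\item Let $v$ be the absorbed string and $\Phi(v)=z'z''$ with $|z'|=n_i$. The job
ends as $z's_{i+1}z''$ if $v$ ends in $1$, and as $z'z''$ otherwise.
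\end{enumerate}
\end{lemma}
\begin{proof}
Put $n=n_i$ and $N=3n$. The string $s_i$ is a \emph{ruler} of $n$ special letters,
with its ends marked, followed by an end marker $\dashv$. The first letter carries
a token. Time is divided into \emph{phases} of $n$ passes. In each phase the token
visits the $n$ letters, one per pass, rightwards in odd phases and leftwards in
even ones. Moving left needs one letter of look-ahead. The token stores the phase
number, which is at most $\kappa$, and the parity of the pass. After reading the
ruler, $S$ knows both, and knows whether the pass is the first or last of its
phase.

Take $q$ and $W$ from Lemma~\ref{lem:game}. Let $Q$ be the state set of a one-way
cellular automaton for $W$, fix $h$ with $2^h\ge|Q|$, and put $M=q+2N$. Each of the
following stages lasts a number of phases that does not depend on $i$.

\emph{Absorb ($N$ passes).} Replace ${\dashv}\,a$ by $b\,{\dashv}$, where $b$ is
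$a$ read as a bit. The last of these passes also inserts delimiters, giving
\[
\text{ruler}\ \ v\mid\text{work}\mid\text{out}_1\mid\text{next}\mid
\text{out}_2\ \dashv .
\]
The work zone is $\square\bullet$, a blank and a separator. The last three zones
are empty.

\emph{Branch ($q+N$ passes).} Replace every $\bullet$ by $\bullet\square\bullet$.
This creates $2^{q+N}$ \emph{compartments}, each closed by a separator. Number them
from $0$, and call the binary digits of a compartment's number
$a_1,\ldots,a_q,z_1,\ldots,z_N$, least significant first. If $v$ ends in $1$, the
first phase also writes $s_{i+1}$ into the zone ``next'', two ruler letters per
pass, in an inert copy of the alphabet.

\emph{Inflate ($hM$ passes).} Double every blank. Each compartment then has at
least $|Q|^M$ blanks.

\emph{Simulate ($M$ passes).} Each compartment runs the cellular automaton on its
own string $va_1\cdots a_qz$. After pass $\ell$, it lists the states of cell $\ell$
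at times $0,1,2,\ldots$; initially the blanks stand for the boundary symbol. A GSM
can turn the list for cell $\ell-1$ into the list for cell $\ell$, provided that it
knows the $\ell$th input letter on entering the compartment.

For $\ell\le N$, that letter is the first unmarked bit of $v$, which $S$ marks and
remembers. For the remaining passes, regard all separators as initially live. The
letter is the parity of the number of live separators already read in this pass,
and the pass kills the first, third, fifth, \dots\ of them. In the $j$th such pass,
exactly $\lfloor m/2^{j-1}\rfloor$ live separators precede compartment $m$. So the
letter is the $j$th binary digit of $m$, as required.

The cellular automaton has $|Q|^M$ configurations, so it accepts if and only if
the last list contains an accepting state. The last pass replaces each separator
by the truth value of this condition.

\emph{Evaluate ($q$ passes).} Group the truth values into consecutive pairs. Delete
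the first of each pair, and replace the second by their conjunction in odd passes
and their disjunction in even passes. There remain $2^N$ truth values, indexed by
$z$. By Lemma~\ref{lem:game}, the only true one has index $\Phi(v)$.

\emph{Read out ($N$ passes).} Go on combining pairs by disjunction. In pass $j$,
the true value is first in its pair if the $j$th bit of $\Phi(v)$ is $0$, and second
otherwise. Append that bit to $\text{out}_1$ if $j\le n$, and to $\text{out}_2$ if
$j>n$.

\emph{Erase.} Delete the first, third, fifth, \dots\ letters of the zone holding
$v$ and of the work zone. Their lengths are $2^{O(n)}$, so a fixed number of phases
empties them. Choose that number so that the next phase is odd.

\emph{Finish (one phase).} The token deletes each ruler letter as it leaves it.
The last pass removes the token, the delimiters, and $\dashv$, and translates the
zone ``next'' out of the inert alphabet.

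In every pass $S$ becomes idle at the end of the job, so the three properties
hold. It remains to make $S$ total with infinite output. On a letter that does not
fit the expected format, $S$ writes $0$ and becomes idle. In the last pass of a job,
it holds back the final bit of $\text{out}_2$ and writes it on reading $\dashv$,
writing $0$ if there is none. Now every transition into the idle state writes a
letter. Between visits to that state, $S$ crosses boundedly many zones, and in
each it writes at least half as many letters as it reads, up to an additive
constant. Hence its output is infinite on every input. \qed
\end{proof}

\subsection{Scheduling}

Let $J_g$ be the GSM that rewrites the first $n_0$ letters as bits, puts $g$ in
their slot for a map, and prepends $s_0$. It copies the rest of its input. Define
\[
T_g=S^C\circ J_g,\qquad C=4\kappa n_0 .
\]
An arbitrary string may contain malformed or half-finished jobs. The next lemma
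shows that it nevertheless behaves like one store, and that this store does not
depend on the maps applied later.

\begin{lemma}\label{lem:sched}
For every $w\in A^\omega$ there is a store $R(w)$ such that, for all $t\ge0$ and
$g_1,\ldots,g_t\in G$, the first $n_0$ letters of $T_{g_t}\cdots T_{g_1}(w)$, read
as bits, encode register $0$ of $\stp_{g_t}\cdots\stp_{g_1}(R(w))$. If
$w\in\bits^\omega$, then $R(w)$ is obtained by cutting $w$ into codes of lengths
$n_0,n_1,\ldots$.
\end{lemma}
\begin{proof}
Fix an infinite sequence $g_1,g_2,\ldots$ and number all passes of $S$
consecutively. \emph{Wave} $t$ consists of the job created by $J_{g_t}$ and its
successive descendants. In this proof, ``job'' means a member of a wave. If wave
$t$ has a job of level $i$, it runs during the passes $p$ with
\begin{equation}\label{eq:time}
\kappa n_0(2^i-1)<p-(t-1)C\le\kappa n_0(2^{i+1}-1).
\end{equation}
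A \emph{collision} is a pass during which two jobs run whose levels differ by at
most one.

Until the first collision, Lemma~\ref{lem:job} maintains the following description.
The string consists of a finite part and a \emph{tail}. The finite part lists the
codes of an initial sequence of registers, with each job standing in place of the
bits it has absorbed. The machine $S$ is idle between these items and on entering
the tail. A job of level $i$ absorbs register $i$ and then register $i+1$, and
replaces them by their merge. The first job of level $i$ finds no register $i+1$,
and absorbs $n_{i+1}$ letters from the tail instead. We define register $i+1$ of
$R(w)$ by these letters, and register $0$ by the first $n_0$ letters of $w$. Jobs of
level $0$ last fewer than $C$ passes, so each $J_{g_t}$ finds register $0$ at the
front.

Successive jobs of level $i$ see alternating flags in register $i+1$. So every
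second wave that reaches level $i$ also reaches level $i+1$, and the waves that
reach level $m$ are spaced $2^m$ apart. Now take jobs of waves $t<t'$ whose levels
differ by at most one, and let $m$ be the smaller level. Then $t'-t\ge2^m$.
By~\eqref{eq:time}, the job of wave $t$ ends before pass
\[
(t-1)C+\kappa n_02^{m+2}=(t-1+2^m)\,C\le(t'-1)\,C,
\]
that is, before wave $t'$ starts. Jobs of one wave never overlap. Hence there is no
first collision, and the description holds forever. The same inequality shows
that jobs sharing a register run in the order of their waves. So every register
undergoes the same merges, in the same order, as in the sequential execution of
$\stp_{g_1},\stp_{g_2},\ldots$ on $R(w)$.

It remains to show that $R(w)$ does not depend on $g_1,g_2,\ldots$. A pass replaces
the tail $Y$ by $S(Y)$, after removing its first letter if that letter is
absorbed. Thus the tail depends only on $w$ and on the times of absorption. The
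times at which registers $1,\ldots,i+1$ are taken from the tail are determined by
the initial flags of registers $1,\ldots,i$, and higher registers are taken later.
By induction on $i$, each register of $R(w)$ depends on $w$ alone. The last
assertion holds because $S$ fixes every string of bits. \qed
\end{proof}

We can now prove Theorem~\ref{thm:sim}. Put $\rho(w)=\val(R(w))$. Let $o(w)$ be the
first digit of the register encoded by the first $n_0$ letters of $w$. By
Lemmas~\ref{lem:store} and~\ref{lem:sched}, $o(T_{g_t}\cdots T_{g_1}w)$ is the
first letter of $g_t(\cdots g_1(\rho(w))\cdots)$. Apply this once to $T_gw$ and
once to $w$. For all $k\ge0$ we get
\[
\rho(T_gw)_{k+1}=o(T_{\sh}^kT_gw)=g(\rho(w))_{k+1}.
\]
So $\rho\circ T_g=g\circ\rho$. The formula $\rho(w)_{k+1}=o(T_{\sh}^kw)$ shows
that $\rho$ is computable, and hence continuous. A computable right inverse sends
$x$ to the concatenated codes of the registers
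$(x_1\cdots x_{\delta2^{i+1}},\varepsilon)$. Finally, encode $A$ by binary blocks of
equal length, and decode unused blocks as $0$. Encoding and decoding are GSMs, so
composing with them replaces $A$ by $\bits$. \qed

\section{Finite-State Real Functions}\label{sec:real}

\subsection{A Numeration System for Nonlinear Maps}

\begin{theorem}\label{thm:main}
Let $F$ be a finite, possibly empty, set of Lipschitz maps $K\to K$ computable in
$\OCA$. There is an effective numeration system $\pi:\bits^\omega\to K$ in which
GSMs realize every map in $F$ and every Lipschitz map $K\to K$ computable in
$\SMALL$.
\end{theorem}

We first lift real maps to online maps by signed-digit selection
(Lemma~\ref{lem:lift}). We then generate all lifts with rules in $\SMALL$ from a
finite set (Lemma~\ref{lem:univ}).

\begin{lemma}\label{lem:lift}
Let $\mathcal C$ be $\OCA$ or $\SMALL$. If $f:K\to K$ is Lipschitz and computable
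in $\mathcal C$, then some $g:B^\omega\to B^\omega$ with a rule in $\mathcal C$
satisfies $[g(x)]=f([x])$ for all $x$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a Lipschitz constant, and choose $\delta$ with
$(\Lambda+1)2^{-\delta}\le1/2$. Fix a coordinate $j$ and put $\xi=f_j([x])$.
Suppose that the digits $y_1,\ldots,y_{k-1}$ chosen for this coordinate have value
$Y$ with $|\xi-Y|\le2^{-(k-1)}$. This holds for $k=1$.

Let $n=k+\delta$ and $r^\pm=y_1\cdots y_{k-1}\,0\,(\pm1)\,0^{\delta-1}$, so that
$[r^\pm]=Y\pm2^{-k-1}$. Call $r$ accepted if $x_1\cdots x_n\#r\in L_j$. Truncating
$x$ changes $\xi$ by at most $\Lambda2^{-n}$. Therefore acceptance implies
$\xi>[r]-2^{-k-1}$, and rejection implies $\xi<[r]+2^{-k-1}$.

If $r^+$ is accepted, then $\xi>Y$, and we set $y_k=1$. Otherwise, if $r^-$ is
rejected, then $\xi<Y$, and we set $y_k=-1$. In the remaining case
$|\xi-Y|<2^{-k}$, and we set $y_k=0$. In all cases the new error is at most
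$2^{-k}$. The rule makes $2d$ queries, each computable in linear time and in
logarithmic space, so it is in $\mathcal C$. \qed
\end{proof}

\begin{lemma}\label{lem:univ}
There is an online map $\univ$ such that every map with a rule in $\SMALL$ is a
composition of $\univ$, $\sh$, and the maps $x\mapsto bx$.
\end{lemma}
\begin{proof}
A \emph{header} uses two letters of $B$ to write a self-delimiting code of a Turing
machine $P$ and a number $\delta$, followed by arbitrary padding. It ends with a
third letter. We define $\univ$ by the following rule of delay $0$.

On $x_1\cdots x_k\#y_1\cdots y_{k-1}$, check that $x$ begins with a header whose
length $\ell$ satisfies $\delta\le\ell<k/2$. Put $m=k-2\ell$, and simulate $P$ on
\[
x_{\ell+1}\cdots x_{\ell+m+\delta}\,\#\,y_{2\ell+1}\cdots y_{k-1},
\]
using at most $\sqrt k$ cells, including a step counter. Return the answer of $P$.
If the check fails, or no answer in $B$ is found within the bound, return $0$.
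This rule is in $\DSPACE(\sqrt n)\subseteq\OCA$.

Suppose that $P$ computes a rule of $g$ with delay $\delta$ in space $o(\sqrt n)$.
The simulation then needs $o(\sqrt k)$ cells, uniformly in the padding. So for a
long enough header $p$, the bound is never reached when $k>2|p|$. Induction on $k$
gives $\univ(px)=0^{2|p|}g(x)$, and hence $g(x)=\sh^{2|p|}(\univ(px))$. \qed
\end{proof}

To prove Theorem~\ref{thm:main}, let $G$ consist of the generators in
Lemma~\ref{lem:univ} and a lift of each map in $F$. Take $\rho$ from
Theorem~\ref{thm:sim} and put $\pi(w)=[\rho(w)]$. This is an effective numeration
system. Every map $f$ in the statement has a lift $g$ that is a composition of
members of $G$. The corresponding composition $T$ of GSMs is a GSM, and
\[
\pi(Tw)=[\rho(Tw)]=[g(\rho(w))]=f(\pi(w)).
\]
\qed

\subsection{The Converse}

The next theorem holds for arbitrary numeration systems, effective or not.

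\begin{theorem}\label{thm:conv}
Suppose that $f:K\to K$ and all clipped affine maps are realized in one numeration
system. If they are realized by GSMs, then $f$ is computable in $\OCA$. If they are
realized by $\omega$-NSSTs, then $f$ is computable in $\DSPACE(n)$.
\end{theorem}

The proof reduces the approximation of $f$ to the evaluation of a long composition
of transducers from a fixed finite set. Two lemmas bound the cost of that
evaluation. We call two of the letters $0$ and $1$.

\begin{lemma}\label{lem:cascade}
For a finite set of GSMs over one alphabet, the lists $T_1\cdots T_m$ such that
$T_m(\cdots T_1(0^\omega)\cdots)$ begins with $1$ form a language in $\OCA$.
\end{lemma}
\begin{proof}
Let $c\ge2$ bound the output length of all transitions. By a linear-time reduction
we may place two groups of $m$ auxiliary cells before the cells holding
$T_1,\ldots,T_m$. Each cell transforms the stream from its left neighbour symbol by
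symbol, with unit delay. We must space out the letters so that bounded buffers
suffice.

The first group starts from a pulse at every step, and each of its cells forwards
every second pulse. The resulting pulses cut the stream into \emph{frames} of
$2^m$ slots, numbered $t=0,1,\ldots$.

Cell $j$ of the second group learns from the first slot of a frame whether
$c^{j-1}$ divides $t$. By counting such frames modulo $c$, it decides whether $c^j$
divides $t$, and passes this on. If not, it puts a pebble in the first slot that
has none. After this group, frame $t$ has at most $i$ pebbles if and only if
$c^{m-i}$ divides $t$, for $0\le i\le m$. Every frame without pebbles is given an
input letter $0$ in its last slot.

The cell for $T_i$ removes one pebble from each frame that has any. If the last
slot holds a letter, the cell takes it, feeds it to $T_i$, and appends the output
to a buffer. If no pebble remains in the frame, it then moves the first buffered
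letter, if any, into that slot. The cell receives letters only when $c^{m-i+1}$
divides $t$, and can emit one whenever $c^{m-i}$ divides $t$. So its buffer never
holds more than $c$ letters, and it emits exactly
$T_i(\cdots T_1(0^\omega)\cdots)$. It accepts if its first emitted letter is $1$.
\qed
\end{proof}

\begin{lemma}\label{lem:lasso}
Let $T$ be an $\omega$-NSST that accepts every input. Some MSO-definable function on
finite strings maps each $u\#v$ with $v\ne\varepsilon$ to a string $u'\#v'$ such that
$u'(v')^\omega$ is an output of $T$ on $uv^\omega$.
\end{lemma}
\begin{proof}
There is an accepting run consisting of a path on $uv^a$ followed by repetitions
of a loop on $v^b$, where $a$ and $b$ are at most the number of states. Let $\theta$
be the composed update of the loop and $o$ the output variable, and write
$\theta(o)=o\,\alpha$. Then
\[
\theta^k(o)=o\,\alpha\,\theta(\alpha)\cdots\theta^{k-1}(\alpha).
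\]
This string contains each variable at most once. So $\theta^j(\alpha)$ contains no
variable for some $j<|X|$, and the sequence $\theta^j(\alpha)$ is constant from there
on. Take for $u'$ the output after $|X|$ loops, and for $v'$ the string appended by
the next loop.

A nondeterministic MSO transduction can choose the path and the loop, repeat the
loop $|X|+1$ times, and evaluate the updates to obtain $u'\#v'$. Here we use that
copyless updates are MSO-definable~\cite{AC10} and that MSO transductions compose
(see~\cite{EH01}). Choosing the lexicographically least valid parameters makes the
transduction a function. \qed
\end{proof}

We now prove Theorem~\ref{thm:conv}. Consider the constant map $O(y)=0$ and the maps
\[
H_b(y)=(y+b)/2,\qquad E_a(y)=\clip\bigl(2y-(a,\ldots,a)\bigr),
\]
for $b\in B$ and $a\in\{-1,0,1\}$. Given $x\in B^n$ and $r\in\{-1,0,1\}^n$, apply
\[
O,\ H_{x_n},\ldots,H_{x_1},\ f,\ E_{r_1},\ldots,E_{r_n}
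\]
in this order. Since $\clip(2\,\clip(s)-a)=\clip(2s-a)$ for $|a|\le1$, coordinate
$j$ of the result is $\clip\bigl(2^n(f_j([x])-[r])\bigr)$. This equals $1$ when
$x\#r$ must belong to $L_j$, and $-1$ when it must not. By uniform continuity of
$\pi$, a prefix of fixed length of any name distinguishes these two cases. So we
apply the $2n+2$ realizing transducers to $0^\omega$, followed by a GSM that writes
the verdict as its first letter. For GSMs, Lemma~\ref{lem:cascade} puts the
resulting language $L_j$ in $\OCA$.

For $\omega$-NSSTs, Lemma~\ref{lem:lasso} leaves us with a composition of $O(n)$
MSO-definable functions from a fixed finite set, applied to $\#0$. Each of them is
computed by a reversible two-way transducer~\cite{EH01,DFJL17}. As in the
composition construction of~\cite{DFJL17}, we move a head right or left on the
output of one machine by running that machine forwards or backwards. This in turn
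moves its head on the output of the preceding machine. Each machine needs $O(1)$
bits of memory, so $L_j\in\DSPACE(n)$. \qed

\smallskip
Theorems~\ref{thm:main} and~\ref{thm:conv} together give the characterization.

\begin{corollary}\label{cor:char}
A Lipschitz map $f:K\to K$ and all clipped affine maps can be realized by GSMs in a
common numeration system if and only if $f$ is computable in $\OCA$. If some
Lipschitz map has such a realization by $\omega$-NSSTs but none by GSMs, then
$\OCA\ne\DSPACE(n)$.
\end{corollary}

\section{Regular Model Checking of Nonlinear Systems}\label{sec:rmc}

Consider a system that at each step applies one of finitely many polynomial maps
$f:K\to K$ with rational coefficients. Let its initial set be $\textsc{init}=h(K)$
for another such map $h$; closed rational boxes have this form. In the numeration
system of Theorem~\ref{thm:main}, the transition relation is the rational relation
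$T=\bigcup_fT_f$, where $T_f$ realizes $f$. The language $L_0=T_h(\bits^\omega)$
satisfies $\pi(L_0)=\textsc{init}$. Images of $\omega$-regular languages under GSMs
are effectively $\omega$-regular, which gives the following.

\begin{corollary}
For each such system, one can compute from $k$ a B\"uchi automaton for $T^k(L_0)$.
The points named by its strings are exactly the states reachable in $k$ steps.
\end{corollary}

The automaton need not accept every name of a reachable state. Forward iteration
of this kind is unavailable for general MSO-definable relations, whose images need
not be regular~\cite{DDKT}.

\paragraph{Inductive Invariants.}
Suppose that safety is witnessed by a compact set $P$ that avoids $\textsc{bad}$
and whose interior in $K$ contains $P'=\textsc{init}\cup\bigcup_ff(P)$. The compact
set $\pi^{-1}(P')$ lies inside the open set $\pi^{-1}(\operatorname{int}P)$, so some
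finite union of cylinders $L$ lies between them. Then $L$ is $\omega$-regular,
$L_0\subseteq L$, $T(L)\subseteq\pi^{-1}(P')\subseteq L$, and $\pi(L)$ avoids
$\textsc{bad}$. Every such witness therefore yields a regular inductive invariant,
whose inductiveness is an instance of the type checking problem of~\cite{DDKT}.

\section{Conclusion}

We have constructed a numeration system for the cube in which GSMs realize all
Lipschitz self-maps computable in space $o(\sqrt n)$. In the presence of the
clipped affine maps, one-way cellular automata determine exactly which Lipschitz
maps can be finite-state. The results concern expressiveness, and the machines we
construct are very large.

Three questions remain open. We encode a tuple by one string, and we do not know
whether separately encoded operands can be both added and multiplied by
MSO-definable functions. We do not know whether a system that realizes only the
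clipped polynomial maps can have a regular sign test. Finally, the construction
needs bounded delay, so it does not cover non-Lipschitz maps such as
$y\mapsto\sqrt{|y|}$.

\appendix

\section{Non-Regularity of the Zero Test}

\begin{proposition}
Suppose that GSMs realize in $\pi$ all Lipschitz maps $K\to K$ computable in
$\SMALL$. Then $\pi^{-1}(0)$ is not $\omega$-regular.
\end{proposition}
\begin{proof}
Let $\epsilon_m=2^{-2^s}$ if the Turing machine with binary code $m$ halts on the
empty input after exactly $s$ steps, and let $\epsilon_m=0$ if it does not halt. Let
$\tau_m(t)$ be the distance from $t$ to the complement of $[2^{-m-1},2^{-m}]$. Define
\[
f(y)=\Bigl(\sum_{m\ge0}\epsilon_m\tau_m(y_1),\,0,\ldots,0\Bigr).
\]
This map is $1$-Lipschitz. At precision $2^{-n}$, only $m\le n+O(1)$ and
$s\le\log n+O(1)$ matter, so $f$ is computable in polylogarithmic space.

Given $m$, compose the GSMs for $O$, the maps $H_b$, and $f$ to obtain a name of
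$f(3\cdot2^{-m-2},0,\ldots,0)$ from $0^\omega$. This name is ultimately periodic, and
its prefix and period are computable from $m$. It lies in $\pi^{-1}(0)$ exactly when
machine $m$ does not halt. Membership of ultimately periodic strings in a fixed
$\omega$-regular language is decidable, so $\pi^{-1}(0)$ is not $\omega$-regular. \qed
\end{proof}

\end{document}
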